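# Learnability of Influence in Networks by Counting Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Narasimhan, Parkes and Singer state that Linear Threshold (LT) influence functions on a network with $n$ nodes and $r$ edges can be PAC learned from $\widetilde O((r+n)/\epsilon)$ cascades, even when the times of influence are hidden. We prove this with a short counting argument based on Helly's theorem and the pigeonhole principle. The argument replaces their neural network construction and its VC-dimension analysis, one step of which is incorrect. We also give brief proofs of their results for the Independent Cascade (IC) and Voter models. For the IC model, the simpler proof needs fewer assumptions and saves a factor of $n^3$ in sample size.

## 1 Introduction

An influence function predicts which members of a social network will adopt an opinion, given the seed set that holds it initially. Algorithms for choosing good seeds take this function as input [2], but in practice it has to be inferred from past cascades. Often the records show who was influenced and not when.

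Narasimhan, Parkes and Singer [1] cast this as a PAC learning problem. Their leading theorem concerns the LT model, where the claimed sample size is nearly linear in the number of parameters. The obstacle is that a cascade can run for $n$ steps, and the inputs to a node depend on the parameters of the other nodes. Analyzing the steps one after another loses a factor of $n$. This leads to our question:

*Is there an elementary reason why the length of a cascade costs almost nothing?*

The reason we give is that a node is influenced at most once. If its parameters are wrong for a given cascade, a single number, its true time of influence, repairs its behavior throughout that cascade.

**Main results.** We regard the LT theorem as the main theorem of [1], and also cover the other two.

- **Linear threshold model.** We prove Theorem 1 of [1] for arbitrary graphs, nonnegative real parameters and seed distributions, including polynomial time under full observation. The proof needs no simulating network, auxiliary units, VC bound for neural networks or reduction in depth.
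- **Independent cascade model.** Least squares over a grid needs $\widetilde O(r/\epsilon^2)$ partially observed cascades, compared with $\widetilde O(n^3r/\epsilon^2)$ in Theorem 2 of [1]. Under full observation, a ratio of frequencies suffices. Neither proof involves a likelihood.
- **Voter model.** For completeness we write out the regression argument behind Theorem 6 of [1]. We claim no simplification here.

**Related work.** The LT proof in [1] unrolls a cascade into a threshold network, obtains VC-dimension $\widetilde O(n(r+n))$, and removes the factor $n$ by arguing that repeating a layer cannot increase the VC-dimension. Wang and Tong [3] argue in the same way for competing cascades. Appendix A.3 gives a counterexample to this step. We know of no earlier proof of the nearly linear bound that avoids it.

Our counting argument combines several existing ideas. That few constraints can affect the optimum of a convex program is the basis of Seidel's backwards analysis [4], and its derivation from Helly's theorem is well known [5]. The deletion procedure with a harmonic total cost is adapted from Asinowski, Keszegh and Miltzow [6, Theorem 2], who used it to count houses in Pareto optimal matchings. Wu et al. [7] bound sequential covers by encoding the mistakes of a predictor. Hanneke, Mehalel and Moran [8] compress trajectories of iterated linear classifiers when the intermediate states are visible. Our contribution is to run the deletion argument over all nodes at once, so that it pays for the hidden times.

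For the IC model, the live-edge representation comes from [2], and the Lipschitz bound and parameter grid come from [1]. He et al. [9] extend the likelihood analysis of [1] to missing observations and retain the factor $n^3$. Our estimator under full observation is a variant of the closed formula of Zhang, Chen, Sun and Zhang [10, Lemma 3], and the idea is theirs.

## 2 Preliminaries

**Influence models.** The known graph $G=(V,E)$ has $n$ nodes and $r$ edges. Let $N(u)$ be the set of nodes that can influence $u$, with a weight $w_{uv}\ge0$ for each $v\in N(u)$. In the LT and IC models self-loops have no effect, and we discard them.

A *cascade* is a map $\tau:V\to\{0,1,\dots,n,\infty\}$ giving the step at which each node is influenced. Its seed set is $X=\tau^{-1}(0)$ and its final set is $Y=\{u:\tau(u)<\infty\}$. At step $t\in\{1,\dots,n\}$, each node $u$ that is still uninfluenced looks at the nodes $v\in N(u)$ with $\tau(v)=t-1$.

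- **LT model.** The node is influenced if their weights $w_{uv}$ sum to at least its threshold $k_u\ge0$.
- **IC model.** Each of them independently succeeds in influencing it with probability $w_{uv}\in[0,1]$.

The *influence function* is $F_u(X)=\mathbf P(u\in Y\mid X)$. Whether seeds are counted in $Y$ is immaterial, since they are predicted without error under either convention.

**Loss and learnability.** Seed sets are drawn independently from an unknown distribution $\mu$, and cascades follow an unknown model with influence function $F^*$. A *partially observed* example is a pair $(X,Y)$. A *fully observed* example is $\tau$ itself. The error of a predictor is

$$\operatorname{err}[F]=\mathbf E\Big[\frac1n\sum_{u\in V}\big(\mathbf 1(u\in Y)-F_u(X)\big)^2\Big].$$

For the deterministic LT model, this is the 0-1 loss of [1]. A PAC learner must return, with probability at least $1-\delta$, a member of the class whose error exceeds the minimum by less than $\epsilon$. Throughout, $\epsilon,\delta\in(0,1)$, and $\widetilde O$ hides polylogarithmic factors.

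**Standard tools.** We use polynomial time linear and convex quadratic programming, and three textbook facts.

- **Helly's theorem.** If finitely many convex subsets of $\mathbb R^d$ have empty intersection, then so does some subfamily of at most $d+1$ of them.
- **Double sampling [11].** Suppose a family of subsets of a finite probability space induces at most $M$ membership patterns on any $2m$ points, where $m\ge8/\epsilon$. The probability that some member of measure at least $\epsilon$ contains none of $m$ independent draws is at most $2M\,2^{-\epsilon m/2}$.
- **Hoeffding and Chernoff bounds.** If $\hat p$ averages $m$ i.i.d. variables in $[0,1]$ with mean $p$, then for $\eta\in(0,1)$,
$$\mathbf P(|\hat p-p|>\eta)\le2e^{-2m\eta^2},\qquad \mathbf P(|\hat p-p|>\eta p)\le2e^{-mp\eta^2/3}.$$

## 3 The Linear Threshold model

Let $D=r+n$ be the number of parameters, and put $L=2D(1+\ln D)\ln(n+1)$. As in [1], the learner returns any LT influence function that agrees with the training sample.

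**Theorem 1 (Learning LT influence).** *Given*

$$m\ \ge\ \frac5\epsilon\Big(D\ln\frac{16D}{\epsilon}+L+\ln\frac2\delta\Big)\ =\ \widetilde O\Big(\frac{r+n}{\epsilon}\Big)$$

*partially observed cascades, with probability at least $1-\delta$ every LT influence function $F$ that agrees with the sample satisfies*

$$\operatorname{err}[F]\le\mathbf P_{X\sim\mu}\big(F(X)\ne F^*(X)\big)<\epsilon.$$

*Under full observation, such a function can be found in polynomial time.*

This is the $\widetilde O$ bound stated in [1]. The hidden logarithms differ: the appendix of [1] claims $D\log D\log(1/\epsilon)$ where we obtain $D\log^2(n+1)+D\log(1/\epsilon)$.

The theorem follows by double sampling from one count.

**Lemma 2 (Number of cascades).** *Fix seed sets $X^1,\dots,X^m$, where $m\ge D$. As the LT parameters vary, the resulting tuple of cascades $(\tau^1,\dots,\tau^m)$ takes at most $m^De^L$ values.*

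The complete proof is in Appendix A.1. It has two steps.

1. **A node needs few cascades.** Give each node the shortest parameter vector that explains its behavior in a collection of cascades. Say that the node *needs* a cascade if deleting it changes this vector. By Helly's theorem, a node needs no more cascades than it has parameters.
2. **Delete and replay.** Among $j$ cascades, some cascade is therefore needed by at most $D/j$ nodes. Delete it and record only the times of those nodes. It can be recovered by simulation, using the vectors computed from the remaining cascades. Deleting all cascades in this way records only $\sum_j\lfloor D/j\rfloor\le D(1+\ln D)$ times.

### 3.1 Efficient computation

**Partial observation.** The times in Lemma 2 appear only in the analysis, and the learner does not use them. As in [1], no polynomial running time is claimed in this setting.

**Full observation.** When the times are visible, the constraints in step 1 are explicit linear inequalities. One linear program per node gives a consistent function (Appendix A.2).

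## 4 The Independent Cascade model

Under partial observation, [1] restricts the weights to $[\lambda,1-\lambda]$ with $\lambda>0$. We allow any $\lambda\in[0,\frac12)$, including the unrestricted case $\lambda=0$. We assume $r\ge1$, since otherwise there is nothing to learn.

**Theorem 3 (Learning IC influence).** *IC influence functions are PAC learnable from*

$$O\Big(\frac{r\log(2r/\epsilon)+\log(2/\delta)}{\epsilon^2}\Big)$$

*partially observed cascades. Under full observation and Assumption 1 below, they are learnable in polynomial time from*

$$O\Big(\frac{r^2\log(8r/\delta)}{\epsilon\,\kappa(1-\kappa)^2\gamma}\Big)$$

*cascades.*

Both parts are proved in Appendix B. They rest on the following form of the Lipschitz property from [1], which we derive by a standard coupling.

**Lemma 4 (Excess error).** *If $\mathbf w^*$ is the true weight vector, then for every $\mathbf w\in[0,1]^r$,*

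$$0\le\operatorname{err}[F^{\mathbf w}]-\operatorname{err}[F^*]\le\|\mathbf w-\mathbf w^*\|_1^2.$$

For partial observation, we minimize the empirical squared loss over a grid. This loss lies in $[0,1]$, so Hoeffding's inequality applies directly. The factor $n^3$ and the restriction $\lambda>0$ in [1] both come from passing through the logarithmic loss.

### 4.1 Efficient computation

**Partial observation.** The grid has exponential size. As in [1], the guarantee concerns the number of samples.

**Full observation.** We keep two of the three conditions in Assumption 1 of [1], and drop the lower bound on the weights.

**Assumption 1.** *Nodes enter the seed set independently, each with probability $\kappa\in(0,1)$. For some $\gamma>0$, every node $u$ satisfies $\prod_{v\in N(u)}(1-w^*_{uv})\ge\gamma$.*

Seeding $v\in N(u)$ multiplies the chance that $u$ remains uninfluenced after step 1 by $1-w^*_{uv}$. Thus

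$$w^*_{uv}=1-\frac{\mathbf P(\tau(u)>1\mid v\in X)}{\mathbf P(\tau(u)>1\mid v\notin X)}.\tag{1}$$

The learner substitutes empirical frequencies and clips the result to $[0,1]$, returning $0$ if a denominator vanishes. The resulting sample bound implies the bound $\widetilde O\big(nr^3/(\kappa^2(1-\kappa)^4\lambda^2\gamma^2\epsilon^2)\big)$ of [1, Proposition 5].

## 5 The Voter model

In this model every node repeatedly copies a random neighbor, chosen according to a row-stochastic matrix $\mathbf W$. The influence function after $K$ steps is $F^*(X)=\mathbf W^K\mathbf 1_X$. Following [1], we fit each row of $\mathbf W^K$ by least squares. As there, the output is a linear predictor whose matrix need not itself be a $K$th power.

**Theorem 5 (Learning Voter influence).** *From $\widetilde O(n/\epsilon^2)$ partially observed cascades, one can compute in polynomial time a linear predictor whose excess error is less than $\epsilon$ with probability at least $1-\delta$.*

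The proof is in Appendix C.

## 6 Conclusion

LT influence is learnable from nearly linearly many examples because all the cascades in a sample can be rebuilt from their seed sets and a nearly linear number of recorded times. The same proof covers the variant in which influenced nodes exert their weight at every later step: replace $\tau(v)=t-1$ by $\tau(v)\le t-1$ in (2) below. We do not know whether the factor $\log^2(n+1)$ in Theorem 1 can be reduced to a single logarithm.

## References

[1] H. Narasimhan, D. C. Parkes and Y. Singer. Learnability of influence in networks. *NIPS*, 2015.

[2] D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[3] Y. Wang and G. Tong. Learnability of competitive threshold models. *IJCAI*, 2022. arXiv:2205.03750.

[4] R. Seidel. Small-dimensional linear programming and convex hulls made easy. *Discrete & Computational Geometry*, 6:423–434, 1991.

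[5] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46, 2005.

[6] A. Asinowski, B. Keszegh and T. Miltzow. Counting houses of Pareto optimal matchings in the house allocation problem. arXiv:1401.5354.

[7] C. Wu, M. Heidari, A. Grama and W. Szpankowski. Expected worst case regret via stochastic sequential covering. arXiv:2209.04417.

[8] S. Hanneke, I. Mehalel and S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013.

[9] X. He, K. Xu, D. Kempe and Y. Liu. Learning influence functions from incomplete observations. *NIPS*, 2016. arXiv:1611.02305.

[10] Z. Zhang, W. Chen, X. Sun and J. Zhang. Network inference and influence maximization from samples. arXiv:2106.03403.

[11] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

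# Appendix

## A Proofs and additional material for Section 3

Node $u$ has $d_u=|N(u)|+1$ parameters, and $\sum_ud_u=D$. Say that a nonnegative vector $((w_{uv})_{v\in N(u)},k_u)\in\mathbb R^{d_u}$ *fits* a cascade $\tau$ if, for $t=1,\dots,n$,

$$\sum_{v\in N(u):\ \tau(v)=t-1}w_{uv}\quad
\begin{cases}\le k_u-1&\text{when }t<\tau(u),\\ \ge k_u&\text{when }t=\tau(u).\end{cases}\tag{2}$$

These vectors form a closed convex set $K_u(\tau)$. We use two observations.

- **Scaling.** If finitely many cascades come from one LT model, a large multiple of that model's vector at $u$ fits all of them. Indeed, scaling turns finitely many strict inequalities into inequalities with slack at least $1$.
- **Replay.** Start from the seed set of $\tau$. Let each node either use a vector that fits $\tau$ or be forced to have time $\tau(u)$. Then the resulting cascade is $\tau$. Indeed, if the steps before $t$ agree with $\tau$, then by (2) a remaining node $u$ is influenced at step $t$ exactly when $\tau(u)=t$.

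### A.1 Proof of Theorem 1

*Proof of Lemma 2.* Let $(\tau^1,\dots,\tau^m)$ come from one LT model. For $I\subseteq[m]$, let $\theta_u(I)$ be the vector of least Euclidean norm that fits all $\tau^i$, $i\in I$, at node $u$. By scaling, the feasible set is nonempty. It is also closed and convex, so this vector exists and is unique. It depends only on the cascades indexed by $I$, and $\theta_u(\emptyset)=0$. Say that $u$ *needs* $i\in I$ if $\theta_u(I\setminus\{i\})\ne\theta_u(I)$.

**Step 1: node $u$ needs at most $d_u$ members of $I$.** The sets $K_u(\tau^i)$, $i\in I$, together with the open ball $B=\{z:\|z\|<\|\theta_u(I)\|\}$, have empty intersection. By Helly's theorem, so does a subfamily of at most $d_u+1$ of them. This subfamily includes $B$, because all the other sets contain $\theta_u(I)$.

Hence there is $J\subseteq I$ with $|J|\le d_u$ such that no vector shorter than $\theta_u(I)$ fits all the cascades in $J$. Deleting an index outside $J$ therefore leaves $\theta_u(I)$ the shortest feasible vector. So $u$ needs only members of $J$.

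**Step 2: delete and replay.** By Step 1, a set $I$ of size $j$ has a member needed by at most $\lfloor D/j\rfloor$ nodes. Start with $I_m=[m]$. For $j=m,\dots,1$, choose such a member $i_j$ of $I_j$ and put $I_{j-1}=I_j\setminus\{i_j\}$. When $j>D$, no node needs $i_j$, so

$$\theta_u(I_D)=\theta_u([m])\qquad\text{for every }u.\tag{3}$$

For each $j\le D$, record the index $i_j$ and the list of pairs $(u,\tau^{i_j}(u))$ for the nodes $u$ that need $i_j$ in $I_j$.

This record determines all $m$ cascades. Suppose that $j\le D$ and that we have recovered the cascades indexed by $I_{j-1}=\{i_1,\dots,i_{j-1}\}$. We can then compute every $\theta_u(I_{j-1})$. If $u$ is absent from the $j$th list, this vector equals $\theta_u(I_j)$ and so fits $\tau^{i_j}$. If $u$ is on the list, we know its time. Replay from the fixed seed set $X^{i_j}$ therefore recovers $\tau^{i_j}$. After $D$ rounds we can compute the vectors in (3). They fit all $m$ cascades, so replay recovers the rest.

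It remains to count records. There are at most $m^D$ choices for the indices. Pad the $j$th list with blanks to length $\lfloor D/j\rfloor$. Each entry then has $n(n+2)+1=(n+1)^2$ possible values, and the number of entries is $\sum_{j\le D}\lfloor D/j\rfloor\le D(1+\ln D)$. So there are at most $m^D(n+1)^{2D(1+\ln D)}=m^De^L$ records. $\square$

*Proof of Theorem 1 (sample complexity).* For each LT influence function $F$, consider its error set $\{X:F(X)\ne F^*(X)\}$. On any $2m$ seed sets, the membership pattern of this set is determined by the corresponding cascades. By Lemma 2, there are at most $(2m)^De^L$ patterns. The assumed bound on $m$ gives both $m\ge D$ and $m\ge8/\epsilon$.

A function that agrees with the sample has no sampled seed set in its error set. By double sampling, the probability that some such function has an error set of measure at least $\epsilon$ is at most

$$2(2m)^De^L\,2^{-\epsilon m/2}\ \le\ 2\exp\Big(D\ln\frac{16D}{\epsilon}+L-\frac{\epsilon m}{5}\Big)\ \le\ \delta.$$

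The first inequality uses $\ln x\le x$ at $x=\epsilon m/(8D)$, together with $\frac{\ln2}{2}-\frac18>\frac15$. Finally, the loss is at most $1$ on the error set and vanishes outside it. $\square$

### A.2 Polynomial time under full observation

For each $u$, find a point of $\bigcap_{i\le m}K_u(\tau^i)$. This is a linear program with $d_u$ nonnegative variables and at most $mn$ further constraints, with all coefficients in $\{0,\pm1\}$. It is feasible by scaling. By replay, the resulting LT model reproduces every training cascade. This completes the proof of Theorem 1. $\square$

### A.3 The depth reduction in the original proof

This subsection is not used in our proofs. Let $\mathcal F_{t,u}$ be the class of functions $X\mapsto\mathbf 1(\tau(u)=t)$ as the LT parameters vary. The proof of Lemma 7 in [1] asserts that

$$\operatorname{VCdim}(\mathcal F_{t,u})\le\operatorname{VCdim}(\mathcal F_{t-1,u})\qquad(t\ge3).$$

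It passes a shattered set through the first layer and treats the images as a set shattered by the remaining layers. However, the images vary with the parameters, so they do not form a fixed set.

The inequality itself can fail. Take $N(u)=\{b\}$, $N(b)=\{a\}$ and $N(a)=\{v_1,\dots,v_9\}$, with no other edges. Every function in $\mathcal F_{2,u}$ depends only on $X\cap\{a,b,u\}$, so this class has VC-dimension at most $8$. Now set $w_{ub}$, $w_{ba}$ and all thresholds to $1$. The seed set $\{v_i\}$ gives $\tau(u)=3$ exactly when $w_{av_i}\ge1$. Thus $\mathcal F_{3,u}$ shatters nine seed sets.

## B Proofs for Section 4

### B.1 Proof of Lemma 4

Draw independent uniform variables $U_e\in[0,1]$, and call an edge $e$ *live* for $\mathbf w$ if $U_e\le w_e$. A cascade tries each edge at most once, so letting exactly the live edges succeed simulates the IC model with weights $\mathbf w$.

Use the same variables for $\mathbf w$ and $\mathbf w^*$. The two cascades from $X$ coincide unless some $U_e$ falls between $w_e$ and $w^*_e$. A union bound gives $|F^{\mathbf w}_u(X)-F^*_u(X)|\le\|\mathbf w-\mathbf w^*\|_1$. Since $F^*_u(X)$ is the conditional mean of $\mathbf 1(u\in Y)$,

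$$\operatorname{err}[F^{\mathbf w}]-\operatorname{err}[F^*]=\frac1n\sum_u\mathbf E\big[(F^{\mathbf w}_u(X)-F^*_u(X))^2\big],$$

and both inequalities follow. $\square$

### B.2 Proof of Theorem 3

**Partial observation.** Split $[\lambda,1-\lambda]$ into $q=\lceil r/\epsilon\rceil$ equal intervals. Among the $q^r$ weight vectors whose coordinates are midpoints of these intervals, return one with least empirical loss.

Some grid vector is within $\epsilon/2$ of $\mathbf w^*$ in $\ell_1$ norm. By Lemma 4, its excess error is at most $\epsilon^2/4<\epsilon/3$. By Hoeffding's inequality, all $q^r$ empirical losses are within $\epsilon/3$ of their means, except with probability $2q^re^{-2m\epsilon^2/9}$. When this holds, the returned vector has excess error less than $\epsilon/3+2\epsilon/3=\epsilon$. It therefore suffices to take $m\ge\frac{9}{2\epsilon^2}\big(r\ln q+\ln\frac2\delta\big)$.

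**Full observation.** Fix $v\in N(u)$ and let $Q$ be the event $\tau(u)>1$. By independence,

$$\mathbf P(Q\mid v\notin X)=c,\qquad\mathbf P(Q\mid v\in X)=(1-w^*_{uv})\,c,$$

where $c=(1-\kappa)\prod_{v'\in N(u)\setminus\{v\}}(1-\kappa w^*_{uv'})$. Both conditional probabilities are at least $(1-\kappa)\gamma$, and (1) follows.

The ratio in (1) involves four events: $\{v\in X\}$, $\{v\notin X\}$ and their intersections with $Q$. Each has probability at least $p=\kappa(1-\kappa)^2\gamma$. Put $\eta=\sqrt\epsilon/(6r)\le1/6$ and take $m\ge3\ln(8r/\delta)/(p\eta^2)$. By the Chernoff bound, with probability at least $1-\delta$ all $4r$ empirical frequencies have relative error at most $\eta$.

Each estimated ratio is then within a factor $\big(\frac{1+\eta}{1-\eta}\big)^2<1+6\eta$ of the true ratio, which is at most $1$. Clipping cannot increase the error, so $\|\widehat{\mathbf w}-\mathbf w^*\|_1<6\eta r=\sqrt\epsilon$. By Lemma 4, the excess error is less than $\epsilon$. The algorithm only counts and divides, so it runs in polynomial time. $\square$

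## C Proof for Section 5

*Proof of Theorem 5.* Every row of $\mathbf W^K$ lies in the probability simplex. For each $u$, minimize the empirical mean of $(\mathbf 1(u\in Y)-\mathbf b^\top\mathbf 1_X)^2$ over $\mathbf b$ in that simplex. This is a convex quadratic program.

The loss lies in $[0,1]$ and is $2$-Lipschitz in $\mathbf b$ for the $\ell_1$ norm. By the usual volume bound, the simplex has an $(\epsilon/16)$-net in this norm of size at most $(48/\epsilon)^n$. By Hoeffding's inequality, empirical and expected losses differ by at most $\epsilon/8$ for all nodes and net points, except with probability $2n(48/\epsilon)^ne^{-m\epsilon^2/32}$.

When this holds, they differ by at most $3\epsilon/8$ throughout the simplex. Every fitted row then has excess error at most $3\epsilon/4$, and so does the average over nodes. The failure probability is at most $\delta$ for $m=O\big(\epsilon^{-2}(n\log(48/\epsilon)+\log(2n/\delta))\big)$. $\square$
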